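# PrivTree Has No Shift Proof of Bounded Cost: Tight Limits on Testing and Aligning Laplace Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

DPCheck tests differential privacy by sampling runs of a program and searching for cheap shifts of the Laplace noise that reproduce the outputs on a neighboring input. Its showcase is PrivTree, an algorithm that earlier tools could not handle. We prove that binary PrivTree with discrete Laplace noise has no such shifts of bounded cost.

At the published parameters and threshold 1, DPCheck as specified rejects the correct algorithm on a four-point input with probability above $1-10^{-9}$, using 5000 traces. For any fixed parameters, the least $\epsilon$ that passes with $m$ traces on worst-case inputs grows like $\ln m$, and we determine the leading constant.

The obstruction extends to every one-to-one map between noise vectors. Such maps have unbounded worst-case cost, or cost $\Theta(\sqrt{\log(1/\delta)})$ if they may fail with probability $\delta$. A *two*-to-one map has bounded cost whenever PrivTree's decay parameter is at least 1. At the published parameters it proves the optimal $\epsilon=1+\ln2$, up to discretization.

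We also show that algorithms which decide each split with fresh noise, and pass arbitrarily large tests, need essentially as many points to locate a cluster as the depth-limited algorithm that PrivTree was designed to replace.

## 1 Introduction

Privacy proofs are easy to get wrong, and much effort has gone into checking them by machine. Many tools share one idea: transform the noise used on one input into noise that gives the same output on a neighboring input, and pay for the distance moved. This idea underlies the Laplace rules of apRHL [6], LightDP and its successors [3, 4, 7], and the synthesis of coupling proofs [5].

PrivTree [2] is a recognized challenge for this approach [1, 3]. It builds a tree of unbounded depth with a privacy cost that does not depend on the depth. The difficulty has been attributed to its unbounded loop and to nonlinear arithmetic in its analysis. Zhang, Roth, Haeberlen, Pierce, and Roth [1] avoid both in DPCheck, which looks for shifts that work on finitely many sampled runs. They report that it accepts PrivTree at $\epsilon=2.58$, and they identify larger tests as the main route to stronger guarantees.

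We show that larger tests lead to rejection, because the proof that DPCheck seeks does not exist. Small tests can miss the rare runs that refute it. Two observations then locate the obstruction. First, a one-to-one transformation of the noise would prove that PrivTree's privacy cost tends to zero as the noise widens, which is false. Second, PrivTree's privacy follows from passing noise values up a root-to-leaf path and discarding a bounded number of sign bits.

After fixing notation in Section 2, we make the following contributions. Items 1–4 concern binary PrivTree with discrete Laplace noise and fixed parameters.

1. We give a small input on which DPCheck rejects PrivTree at the test sizes used in [1] (Section 3.2).
2. We determine, with its leading constant, the worst-case $\epsilon$ needed to pass a test with $m$ traces. At the parameters of [1] it is about $0.83\ln m$ for large $m$ (Section 3.3).
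3. We show that no one-to-one map improves on paying separately for each level of the tree. If failure probability $\delta$ is allowed, the optimal worst-case cost is $\Theta(\sqrt{\log(1/\delta)})$ (Sections 4.1 and 4.3).
4. For decay parameter $\tau$, we show that $K$-to-one maps achieve bounded cost when $K=2^{\lceil1/\tau\rceil}$ and cannot when $K<2^{1/\tau}$. This yields an extension of DPCheck that never rejects PrivTree at that cost (Sections 4.2–4.4).
5. We prove an asymptotically tight accuracy bound for splitting algorithms that use fresh noise at each node and pass arbitrarily large tests (Section 5).

Sections 6–8 cover limitations, related work, and open questions.

## 2 Background

Inputs are finite multisets of points in $[0,1)$. Two inputs are *neighbors* if one is the other plus one point. A program $f$ is $(\epsilon,\delta)$-*differentially private* if
$$\mathbb P[f(x_1)\in E]\le e^\epsilon\,\mathbb P[f(x_2)\in E]+\delta$$
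for all neighbors $x_1,x_2$ and all events $E$.

**Noise.** As in [1], noise and shifts lie on a grid $\mathbb G=\omega\mathbb Z$. We assume $1\in\mathbb G$. The discrete Laplace distribution of width $t$ has mass function $P_t(z)=\tanh(\omega/2t)\,e^{-|z|/t}$. We also write $P_t$ for its product on vectors. For $g\in\mathbb G$ and $Z\sim P_t$, let
$$
S_t(g)=\mathbb P[g+Z>0]=
\begin{cases}
1-e^{-g/t}/(1+e^{-\omega/t})&g\ge0,\\
e^{g/t}/(1+e^{\omega/t})&g\le0.
\end{cases}\tag{1}
$$

**PrivTree.** The parameters are a width $\lambda>0$, a decay $\tau>0$, and a threshold $\theta\ge0$, with $\tau,\theta\in\mathbb G$. Nodes are dyadic intervals, visited breadth first from $[0,1)$. Let $c_x(v)$ count the points of $x$ in $v$, and define the *margin*
$$g_x(v)=\max\{-\tau,\;c_x(v)-\tau\cdot\mathrm{depth}(v)-\theta\}.$$
At each visited node, PrivTree draws $z_v\sim P_\lambda$ and splits $v$ in half if $g_x(v)+z_v>0$. It returns the tree of visited nodes.

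Write $S=S_\lambda$ and $p=S(-\tau)<1/2$. All sufficiently deep nodes split with probability $p$, so the output is finite almost surely. The experiments in [1] use $\lambda=\tau=1$. Asymptotic constants may depend on $\lambda,\tau,\theta$ unless we say otherwise, but never on $\omega$ or the input.

The noise vectors that produce a finite tree $T$ form a product of half-lines:
$$R_x(T)=\{z\in\mathbb G^T:\ g_x(v)+z_v>0\text{ exactly when }v\text{ is internal in }T\}.$$
In particular, the coordinates remain independent after conditioning on the output.

**The test.** A *trace* is the noise vector of one run. A *bucket* is the collection of sampled traces that have a given output.

**Definition 1.** Sample $m$ traces on $x_1$. The cost of the bucket with output $T$ is the least $\|s\|_1/\lambda$ such that $z+s\in R_{x_2}(T)$ for every trace $z$ in the bucket. The *sampled cost* $C_m(x_1,x_2)$ is the largest cost of a bucket.

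DPCheck accepts the ordered pair $(x_1,x_2)$ at $\epsilon$ exactly when $C_m(x_1,x_2)\le\epsilon$. The presentation in [1] shifts the noised values. Subtracting the two centers gives our formulation, with the same cost.

## 3 Testing PrivTree

### 3.1 The Cost of a Bucket

From now on, $x$ is $x'$ plus one point. Let $v_0,v_1,\dots$ be the nodes containing that point, ordered by depth. No other node changes its margin. Put $u_d=c_x(v_d)-\tau d-\theta$. Then
$$u_{d+1}\le u_d-\tau,\tag{2}$$
and the margins of $v_d$ on $x$ and $x'$ are
$$g_d=\max(-\tau,u_d),\qquad g'_d=\max(-\tau,u_d-1).$$

Let $\Delta_d=g_d-g'_d\in[0,1]$ and $W=\sum_d\Delta_d$. We have $\Delta_d>0$ exactly when $u_d>-\tau$, which holds on a finite initial segment of the path. Let $T^*$ be the tree whose internal nodes are exactly this segment. Its leaves have the same margins on both inputs, so for every $t>0$,
$$\frac{P_t(R_x(T^*))}{P_t(R_{x'}(T^*))}=\prod_d\frac{S_t(g_d)}{S_t(g'_d)}.\tag{3}$$

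Our main example is the *stack of size $n$*, in which $x$ holds $n$ copies of the point $0$ and $x'$ holds $n-1$. Here $u_d=n-\theta-\tau d$ and $W=n/\tau+O(1)$.

The direction from $x'$ to $x$ is easy. Internal nodes stay split when their margins increase. It suffices to lower the noise of the one leaf $v_d$ on the path by $\Delta_d$, at cost at most $1/\lambda$. We therefore concentrate on the direction from $x$ to $x'$.

For an internal node $v_d$, call $g_d+z_{v_d}\ge\omega$ the *clearance* of the trace at $v_d$.

**Lemma 2.** *Let $Y_d$ be the least clearance at $v_d$ among the traces in a bucket with output $T$. The cost of the bucket for $(x,x')$ is*
$$\frac1\lambda\sum_{d:\ v_d\text{ internal in }T}(\Delta_d-Y_d+\omega)_+ .$$

*Proof.* The constraints separate by coordinate. Leaves and nodes off the path need no shift. An internal node $v_d$ stays split in every trace exactly when its shift $s$ satisfies $Y_d-\Delta_d+s\ge\omega$. ∎

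A node with a large margin almost always splits on both inputs, so it leaks very little. Yet one trace with a small clearance makes it cost nearly $1/\lambda$, and different traces can do this at different nodes.

### 3.2 An Example Rejection

**Theorem 3.** *Let $\lambda=\tau=1$, let $\theta\ge0$ be an integer, and let $\omega\le10^{-6}$. Let $x$ consist of any $\theta+3$ points in $[0,1/8)$, and let $x'$ omit one of them. For every $\epsilon\le2.6$, DPCheck with $m$ traces accepts $(x,x')$ with probability at most $4e^{-m/225}$.*

*Proof.* The nodes $v_0,\dots,v_3$ have margins $3,2,1,0$, and each has $\Delta_d=1$. The tree $T^*$ splits these four nodes and has five leaves, each of margin $-1$. Its probability is
$$S(3)S(2)S(1)S(0)(1-p)^5>0.134 .$$
Given this output, the clearance at $v_d$ is at most $b_d$ with probability $1-S(g_d-b_d)/S(g_d)$, where $b_d$ is rounded down to the grid. Equation (1) gives these values:

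| $d$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $b_d$ | 0.84 | 0.38 | 0.14 | 0.04 |
| probability exceeds | 0.0335 | 0.0335 | 0.0338 | 0.0391 |

For each $d$, a run thus has output $T^*$ and clearance at most $b_d$ with probability above $0.134\cdot0.0335>1/225$. Except with probability $4e^{-m/225}$, the sample contains such a run for all four values of $d$. Lemma 2 then gives a cost greater than $4-\sum_db_d=2.6$. ∎

The evaluation in [1] uses $\epsilon=2.58$ and between 500 and 5000 traces. At those two sizes our bound on acceptance is below $0.44$ and $10^{-9}$ respectively. The rejection is mistaken: Theorem 8 shows that this instance of PrivTree is $(1.7,0)$-private.

### 3.3 From the Example to All Test Sizes

Raising $\epsilon$ only postpones the rejection. Define
$$\kappa=\frac\tau\lambda+\ln\frac1{1-p}.$$

**Theorem 4.** *The following hold for all sufficiently large $m$.*

1. *On some stack of size $O(\log m)$, with probability at least $1-1/m$,*
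$$C_m\ge\frac{\ln m}{\lambda\kappa}-O(\log\log m).$$
2. *On each ordered pair of neighbors, with probability at least $1-1/m$,*
$$C_m\le\frac{\ln m}{\lambda\kappa}+O(\sqrt{\log m}).$$

Appendix A contains the proof. The two terms of $\kappa$ have separate causes. Each extra level makes a small clearance at the root rarer by a factor $e^{\tau/\lambda}$. It also adds a leaf, which shrinks the bucket by a factor $1-p$.

Lemma 12 of [1] guarantees acceptance of programs that it calls $\epsilon$-well-behaved. Theorem 4 shows that PrivTree is not in this class for any $\epsilon$. Moreover, Theorem 13 of [1] asks for at least $1/\delta$ traces to detect failures of probability $\delta$. At that test size, PrivTree passes on worst-case inputs only if $\epsilon=\Omega(\log(1/\delta))$.

## 4 Beyond Shifts

One might try to repair the test by letting the shift depend on the trace. We allow more: an arbitrary map, which may inspect all the noise in advance and is charged only for the net decrease in probability.

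**Definition 5.** An *alignment* for $(x_1,x_2)$ gives, for each finite tree $T$, a set $G_T\subseteq R_{x_1}(T)$ and a map $\varphi_T:G_T\to R_{x_2}(T)$.

- Its *failure probability* is $\sum_TP_\lambda(R_{x_1}(T)\setminus G_T)$. It is *total* if this is zero.
- It is *$K$-to-one* if every point has at most $K$ preimages under each $\varphi_T$.
- Its *stretch* is the least $\sigma\ge0$ such that $\|\varphi_T(z)\|_1\le\|z\|_1+\lambda\sigma$ for all $T$ and $z\in G_T$.

**Lemma 6.** *A $K$-to-one alignment of stretch $\sigma$ satisfies, for every $T$ and every width $t>0$,*
$$P_t(G_T)\le Ke^{\lambda\sigma/t}\,P_t(R_{x_2}(T)).$$

*Proof.* We have $P_t(z)\le e^{\lambda\sigma/t}P_t(\varphi_T(z))$. Sum over $z\in G_T$. ∎

Taking $t=\lambda$, an alignment with failure probability $\delta$ proves the privacy inequality for its pair with parameters $(\sigma+\ln K,\delta)$. We call $\sigma+\ln K$ its *cost*. Our lower bounds apply the same lemma with $t$ much larger than $\lambda$.

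### 4.1 One-to-One Alignments

**Theorem 7.** *The least stretch of a total one-to-one alignment for $(x,x')$ is exactly $W/\lambda$. On the stack of size $n$ this is $n/(\lambda\tau)+O(1)$. Moreover, every total alignment, one-to-one or not, moves some noise vector by $\ell_1$ distance at least $W$.*

*Proof.* Adding $\Delta_d$ at each internal $v_d$ gives a one-to-one alignment of stretch at most $W/\lambda$. Conversely, Lemma 6 and (3) give
$$\lambda\sigma\ge t\sum_d\ln\frac{S_t(g_d)}{S_t(g'_d)}\qquad\text{for all }t>0.$$
By (1), $S_t(g)=\frac12+\frac{2g-\omega}{4t}+O(t^{-2})$ for fixed $g$. The sum has finitely many nonzero terms, so the right side tends to $W$ as $t\to\infty$.

For the last claim, take $z\in R_x(T^*)$ with all clearances equal to $\omega$. To reach $R_{x'}(T^*)$, the coordinate of each internal $v_d$ must rise by at least $\Delta_d$. ∎

Thus the simplest constant shift is already optimal among all injections. A stronger arithmetic solver, a termination argument, or a richer language of injections cannot produce a bound independent of the input.

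### 4.2 A Two-to-One Privacy Proof

Let $a=\lceil1/\tau\rceil$ and
$$\epsilon^*=a\left(\ln2+\frac{\tau+\omega}{\lambda}\right).$$

**Theorem 8.** *Every ordered pair of neighbors has a total $2^a$-to-one alignment of stretch at most $a(\tau+\omega)/\lambda$. Hence PrivTree is $(\epsilon^*,0)$-private. If $1/\tau$ is an integer, PrivTree is not $(\epsilon,0)$-private for any $\epsilon<\epsilon^*-a\omega/\lambda$.*

*Proof.* The direction from $x'$ to $x$ has a shift of cost at most $1/\lambda\le a\tau/\lambda$. For the other direction, (2) gives $u_{d+a}\le u_d-1$, and therefore
$$\boxed{g'_d\ \ge\ g_{d+a}.}\tag{4}$$
So any noise value that splits $v_{d+a}$ on $x$ also splits $v_d$ on $x'$.

Fix $T$. Let its internal path nodes be $v_0,\dots,v_{\ell-1}$, with noise values $z_0,\dots,z_{\ell-1}$, and put $b=\min(a,\ell)$. Keep all other coordinates, and replace these by
$$\boxed{\big(z_b,\ \dots,\ z_{\ell-1},\ \ |z_0|+\tau+\omega,\ \dots,\ |z_{b-1}|+\tau+\omega\big).}\tag{5}$$
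The first $\ell-b$ nodes split on $x'$ by (4). The last $b$ split because no margin is below $-\tau$. Leaves remain leaves because no margin increases. The map forgets only $b$ signs, and it increases the norm by $b(\tau+\omega)$.

Now suppose $\tau=1/a$. On a stack, (4) is an equality, so (3) telescopes to $p^{-a}\prod_{d<a}S(g_d)$. As the stack grows, this tends to
$$p^{-a}\ge2^ae^{1/\lambda}=e^{\epsilon^*-a\omega/\lambda}.\qquad∎$$

For $\tau\ge1$, the map (5) is two-to-one. It consists of a cyclic permutation, one absolute value, and one addition. At $\lambda=\tau=1$ it proves $\epsilon=1+\ln2+\omega$, about $1.693$ on a fine grid, which is optimal to within $\omega$.

### 4.3 Fewer Preimages and Nonzero Failure Probability

The next theorem bounds the number of preimages needed. It also determines how much is gained by setting rare traces aside.

**Theorem 9.**

1. *Fix a positive integer $K<2^{1/\tau}$. There are $c,C>0$ such that, for all large $n$, every $K$-to-one alignment for the stack of size $n$ with failure probability at most $e^{-Cn^2}$ has stretch at least $cn$.*
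2. *For $0<\delta\le1/e$, every ordered pair of neighbors has a one-to-one alignment with failure probability at most $\delta$ and stretch $O(\sqrt{\log(1/\delta)})$.*

Appendix B contains the proof. Taking $n=\lfloor\sqrt{\ln(1/\delta)/C}\rfloor$ shows that, for each $K<2^{1/\tau}$, the optimal worst-case cost is $\Theta(\sqrt{\log(1/\delta)})$ as $\delta\to0$. Together with Theorem 8, it also shows that the least $K$ permitting total alignments of bounded cost is exactly $2$ when $\tau\ge1$, and exactly $2^{1/\tau}$ when $1/\tau$ is an integer.

### 4.4 From the Proof Back to a Test

Consider programs whose draws all have width $\lambda$. A *template* permutes the coordinates of a trace, replaces those in a set $F$ by their absolute values, and adds a shift $s$. Its charge is $|F|\ln2+\|s\|_1/\lambda$.

The *extended test* accepts if each bucket has one template of charge at most $\epsilon$ under which all its traces give the same output on the second input. Traces are concrete numbers, so the new choices add only case splits to the solver query.

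**Theorem 10.**

1. *The extended test never rejects PrivTree at $\epsilon\ge\epsilon^*$.*
2. *Let $E$ be a set of $N$ outputs of a program $f$. Suppose each output in $E$ determines the number of draws, which is at most $k$ and is the same on $x_1$ and $x_2$. If $\mathbb P[f(x_1)\in E]\ge e^\epsilon\,\mathbb P[f(x_2)\in E]+\delta$, then the extended test accepts $(x_1,x_2)$ with probability at most*
$$\big(k!\,2^k(2\lambda\epsilon/\omega+1)^k\big)^Ne^{-\delta m}.$$

*Proof.* The maps in Theorem 8 are templates, which proves the first claim. For the second we use the counting argument of [1]. Fix a template of charge at most $\epsilon$ for each output in $E$. As in Lemma 6, the traces on which these templates succeed have total probability at most $e^\epsilon\,\mathbb P[f(x_2)\in E]$. Each sample therefore refutes this choice with probability at least $\delta$. Take a union bound over the choices. ∎

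## 5 Rewriting PrivTree

The other possible repair is to keep the test and change the program. We show that this loses accuracy as long as the program keeps PrivTree's node-by-node structure.

**Definition 11.** A *local splitter* builds a tree breadth first and halts almost surely on every input. At each node it draws a fresh finite block of discrete Laplace values, whose number and widths are determined by the earlier decisions. Whether it splits is an arbitrary function of this block, the whole input, and the earlier decisions. It *passes at $\epsilon$* if, for every ordered pair of neighbors, the probability that DPCheck accepts does not tend to zero as $m\to\infty$.

Here a shift $s$ of draws with widths $t_j$ costs $\sum_j|s_j|/t_j$.

**Theorem 12.** *Suppose a local splitter passes at $\epsilon>0$. Suppose that on the empty input it splits each node with probability at most $1/2$, whatever the earlier decisions. If on some input of $n$ points it reaches a given node of depth $D\ge1$ with probability at least $1-\zeta$, where $0<\zeta\le1/2$, then*
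$$n\ \ge\ \frac D\epsilon\ln\frac D{4\zeta}.$$

Appendix C contains the proof.

The depth-limited baseline of [2] matches this bound. It adds noise of width $D/\epsilon$ to each count at depths below $D$, so shifts of cost $\epsilon$ always exist. With threshold $0$, it follows a stack to depth $D$ with probability at least $1-\zeta$ once $n\ge(D/\epsilon)\ln(D/\zeta)$.

PrivTree does better. Take $\theta=0$ and $\tau=\lambda\ge1$. Its privacy loss is then $O(1/\lambda)$ with an absolute constant [2]. This also holds on the grid, because the $j$-th deepest node with $\Delta_d>0$ contributes at most $(S(g_d)-S(g'_d))/p=O(e^{-j}/\lambda)$. It stops short of depth $D$ on a stack with probability at most $\sum_{d<D}e^{d-n/\lambda}\le e^{D-n/\lambda}$. So for $\epsilon\le1$, a stack of size $O((D+\log(1/\zeta))/\epsilon)$ suffices.

At $\zeta=2^{-D}$, PrivTree therefore needs $O(D/\epsilon)$ points, while every splitter covered by Theorem 12 needs $\Omega(D^2/\epsilon)$.

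## 6 Limitations

**Specification and software.** We analyze the procedure described in [1] and have not run its implementation. The reported acceptance of PrivTree is consistent with an input generator that did not produce ordered pairs like those of Theorem 3. We have not implemented the extended test.

**Proof methods covered.** Section 4 concerns maps between noise vectors. It does not limit methods that compute probabilities directly or use the subset couplings of [8].

**Small privacy budgets.** Each absolute value is charged $\ln2$. For wide noise, Theorem 8 can therefore be weaker than the original analysis in [2].

**Locality.** Theorem 12 needs its hypothesis. Adding noise to all $2^D$ counts at depth $D$ and building the tree afterward has a shift proof, and it locates stacks of size $O((D+\log(1/\zeta))/\epsilon)$.

## 7 Related Work

**Alignments and couplings.** Proofs that pay for the distance between corresponding Laplace draws appear in (1) apRHL [6], (2) LightDP [3], (3) ShadowDP and CheckDP [4, 7], and (4) the synthesis method of Albarghouthi and Hsu [5]. PrivTree is cited as a hard case in [3] and [1]. We know of no earlier proof that the required alignments do not exist.

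Our use of other widths in Lemma 6 is related to the view of Barthe et al. [9], who study one program across all noise scales. Bounded-to-one maps between executions have appeared in handwritten privacy proofs, for example that of Kaplan et al. [12]. What we add is the map (5) and the proof that several preimages are necessary.

**Testing and exact verification.** The closest work is DPCheck [1], whose quantitative analysis concerns false acceptance. Gilbert and McMillan [11] prove lower bounds on the number of queries needed to test privacy. Our bounds concern false rejection, which becomes more likely as the test grows. Verifiers that compute output probabilities, such as those of Barthe et al. [9] and Susag and Hsu [10], are not subject to them.

**Private trees.** Zhang, Xiao, and Xie [2] bound PrivTree's loss under continuous noise by $\lambda^{-1}(2e^{\tau/\lambda}-1)/(e^{\tau/\lambda}-1)$, using a geometric series. The decrease of margins in (2) is their key observation. Later work studies PrivTree's accuracy [15] and optimal private counting and heavy hitters on trees [14, 16]. Theorem 12 instead bounds the algorithms that admit a particular kind of proof. Its chain of inputs ending at the empty one is the standard group-privacy step from packing arguments [13].

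## 8 Future Work

The main practical question is whether a solver can search efficiently over permutations and sign changes, perhaps restricted to rotations. Two mathematical questions also remain. One is the least $K$ that permits bounded cost when $\tau<1$ and $1/\tau$ is not an integer. The other is whether a small family of templates can recover PrivTree's $O(1/\lambda)$ cost when $\tau=\lambda$ is large.

## A Proof of Theorem 4

Write $\gamma=\tau/\lambda$.

**Lower bound.** Let $D_0=(\ln m-3\ln\ln m)/\kappa$, and take the stack of size $\lfloor\theta+\tau D_0\rfloor$. Let $D$ be the number of indices with $u_d\ge1$. Then $D=D_0+O(1)$. For $d<D$ we have $\Delta_d=1$ and $1\le g_d\le\tau D_0$.

Let $T$ have internal nodes $v_0,\dots,v_{D-1}$. Its probability is the product of three factors:

- The internal nodes all split with probability at least $\prod_{j\ge0}(1-e^{-(1+j\tau)/\lambda})>0$.
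- The leaf $v_D$ has margin below 1, so it stays unsplit with probability at least $e^{-1/\lambda}/2$.
- The other $D$ leaves are empty, so they all stay unsplit with probability $(1-p)^D$.

Hence $T$ has probability $\Omega((1-p)^{D_0})$.

Let $\eta=1/\ln m$, and let $\eta'\le1$ be $\eta$ rounded up to the grid. Given output $T$, the clearance at $v_d$ is at most $\eta'$ with probability at least
$$S(g_d)-S(g_d-\eta')\ \ge\ \tfrac12e^{-g_d/\lambda}(e^{\eta'/\lambda}-1)\ \ge\ \frac{\eta}{2\lambda}e^{-\gamma D_0}.$$
So a run has output $T$ and such a clearance with probability $\Omega(\eta e^{-\kappa D_0})=\Omega((\ln m)^2/m)$.

Except with probability $De^{-\Omega((\ln m)^2)}\le1/m$, the sample contains such a run for every $d<D$. Since $\eta'<\eta+\omega$, Lemma 2 gives
$$C_m\ge\frac{D(1-\eta)}\lambda=\frac{\ln m}{\lambda\kappa}-O(\log\log m).$$

**Upper bound.** It suffices to treat $(x,x')$. List the nodes with $\Delta_d>0$ from the deepest upward as $w_0,w_1,\dots$. By (2), the margin of $w_j$ exceeds $(j-1)\tau$.

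Call $w_j$ *charged* in a bucket if it is internal and some trace in the bucket has clearance at most 1 there. By Lemma 2, the cost of a bucket is at most $1/\lambda$ times its number of charged nodes. Given an output in which $w_j$ is internal, a single trace has clearance at most 1 there with probability at most
$$e^{(1-g_x(w_j))/\lambda}/p\ \le\ Ae^{-\gamma j}\tag{6}$$
for a constant $A$.

Let $J=\lceil(\ln m)/\kappa\rceil$ and $M=e^{\gamma J}\ge m^{\gamma/\kappa}$. Call an output *large* if it has at least $J$ internal nodes. Other outputs have fewer than $J$ charged nodes. A large output has more than $J$ leaves, so its probability is at most $(1-p)^J\le M/m$.

Given that one trace has a particular large output, the number of other traces with that output is binomial with mean at most $M$. By the Chernoff bound, it exceeds $6M$ with probability at most $2^{-6M}$. So except with probability $m2^{-6M}$, every bucket with a large output holds at most $7M$ traces.

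Condition on the outputs of all runs, and assume this size bound holds. Within one large bucket, different nodes are charged independently. By (6), $w_{J+i}$ is charged with probability at most $7Ae^{-\gamma i}$. The probability that at least $r$ nodes of index $J$ or more are charged is therefore at most
$$\sum_{0\le i_1<\dots<i_r}(7A)^re^{-\gamma(i_1+\dots+i_r)}\le\Big(\frac{7A}{1-e^{-\gamma}}\Big)^re^{-\gamma r(r-1)/2}.$$
This is at most $m^{-3}$ for some $r=O(\sqrt{\log m})$. There are at most $m$ buckets, so $C_m\le(J+r)/\lambda$ except with probability $m2^{-6M}+m^{-2}\le1/m$. ∎

## B Proof of Theorem 9

**Lower bound.** Since $K<2^{1/\tau}$, we can fix $\alpha,c_0>0$ such that
$$\tau^{-1}\ln(2-e^{-1/\alpha})\ge\ln K+3c_0 .$$
Let $u=n-\theta$ and $t=\alpha u$, with $n$ large enough that $t\ge\lambda$. Write $R=R_x(T^*)$, $R'=R_{x'}(T^*)$, and $G=G_{T^*}$. The tree $T^*$ has $k=\Theta(n)$ nodes.

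We first compare $R$ and $R'$ at width $t$. The function
$$\psi(g)=\ln\big(1-e^{-g/t}/(1+e^{-\omega/t})\big)$$
is increasing and concave on $[0,\infty)$, and it equals $\ln S_t$ at the grid points there. For $u_d\ge1$, concavity gives
$$\psi(u_d)-\psi(u_d-1)\ge\frac{\psi(u_d+\tau)-\psi(u_d)}\tau .$$
These lower bounds telescope, and the remaining factors in (3) are at least 1. Hence
$$\ln\frac{P_t(R)}{P_t(R')}\ge\frac{\psi(u)-\psi(1+\tau)}\tau .$$
As $n\to\infty$, the right side tends to $\tau^{-1}\ln(2-e^{-1/\alpha})$. So for large $n$,
$$P_t(R)\ge Ke^{2c_0}P_t(R').\tag{7}$$

Next we show that the omitted set $R\setminus G$ is negligible at width $t$. For large $n$, each coordinate constraint of $R$ has $P_t$-probability at least $1/3$, so $P_t(R)\ge3^{-k}$. For $Z\sim P_t$,
$$\mathbb E\,e^{|Z|/2t}=\frac{\tanh(\omega/2t)}{\tanh(\omega/4t)}\le2 .$$
Markov's inequality then gives $P_t(\|z\|_1>6kt)\le(2e^{-3})^k\le10^{-k}$. Since $t\ge\lambda$, we also have $P_t(z)\le e^{\|z\|_1/\lambda}P_\lambda(z)$ for every $z$. Therefore
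$$P_t(R\setminus G)\le e^{6kt/\lambda}e^{-Cn^2}+10^{-k}.$$

Because $kt=O(n^2)$, a large enough $C$ makes this at most $2\cdot10^{-k}$. It follows that $P_t(G)\ge e^{-c_0}P_t(R)$ for large $n$. Combining this with (7) and Lemma 6 gives $\lambda\sigma/t\ge c_0$, so $\sigma=\Omega(n)$.

**Upper bound.** Again only $(x,x')$ needs attention. We apply (5) and store the discarded signs in the noise of some leaves.

Let $L=\ln(1/\delta)$, $h=\lceil\sqrt L\rceil$, and $Q=2^a$. If $T$ has fewer than $h$ leaves, it has fewer than $h$ internal nodes, and the constant shift has stretch at most $h/\lambda$.

Otherwise choose $h$ leaves. Write their noise values as $z_v=-g_x(v)-\omega j_v$, where $j\in\mathbb Z_{\ge0}^h$. List $\mathbb Z_{\ge0}^h$ in order of nondecreasing coordinate sum, and fix an order on each fiber of (5). Suppose $j$ is the $N$-th vector in the list and $z$ is the $i$-th member of its fiber, where $1\le i\le Q$. Apply (5), and replace $j$ by the vector $j'$ in position $Q(N-1)+i$.

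The chosen leaves remain leaves on $x'$. The image determines $N$ and $i$, and hence $z$, so the map is one-to-one.

To bound the stretch, let $H=\sum_vj_v$ and $r=\lceil(Q-1)(H/h+1)\rceil$. We have $N\le\binom{H+h}h$, and
$$\binom{H+r+h}h\Big/\binom{H+h}h\ \ge\ \Big(1+\frac r{H+h}\Big)^h\ \ge\ Q .$$
So the coordinates of $j'$ sum to at most $H+r$. Any $y\ge-\tau$ satisfies $y\le|y|\le y+2\tau$. Applying this to $g_x(v)+\omega j_v$ and $g_x(v)+\omega j'_v$, and including the effect of (5), the norm increases by at most
$$a(\tau+\omega)+\omega r+2\tau h=O(h+\omega H/h).\tag{8}$$

Given the output $T$, the $j_v$ are independent, and (1) gives $\mathbb P[\omega j_v\ge y]\le2e^{(\tau-y)/\lambda}$ for $y\ge0$. Thus $\mathbb E\,e^{\omega j_v/2\lambda}\le B$ for a constant $B$. Let $G_T$ be the set of traces with $\omega H\le2\lambda(h\ln B+L)$. By Markov's inequality, it has conditional probability at least $1-\delta$, so the total failure probability is at most $\delta$. On $G_T$, the bound (8) is $O(h+L/h)=O(\sqrt L)$. ∎

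## C Proof of Theorem 12

Let $x$ be the input of $n$ points, and let $v_0,\dots,v_{D-1}$ be the proper ancestors of the given node. Fix a tree $T$ that contains the given node and has positive probability on $x$.

For any input $y$, let $A_d(y)$ be the set of noise blocks that split $v_d$, given the decisions that precede $v_d$ in $T$. Let $q_d(y)$ be the probability of its complement. We show that
$$\prod_{d<D}q_d(x)\ge e^{-\epsilon n}2^{-D}.\tag{9}$$

Suppose $T$ has positive probability on $y$, and let $y'$ be a neighbor of $y$. There are finitely many grid shifts of cost at most $\epsilon$ for this output. If each failed on some trace with output $T$, then a large sample would contain all of those traces with probability tending to 1, and the splitter would not pass. So one such shift $s$ works for every trace with output $T$. In particular, $T$ has positive probability on $y'$.

On each of $y$ and $y'$, the traces with output $T$ form a nonempty product over the nodes. Hence the block $s_d$ of $s$ satisfies $A_d(y)+s_d\subseteq A_d(y')$. Translation is a bijection, so taking complements gives
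$$A_d(y')^c-s_d\subseteq A_d(y)^c .$$
Therefore $q_d(y)\ge e^{-\mathrm{cost}(s_d)}q_d(y')$, and multiplying gives $\prod_dq_d(y)\ge e^{-\epsilon}\prod_dq_d(y')$. Remove the points of $x$ one at a time. Since $q_d(\varnothing)\ge1/2$, we obtain (9).

It remains to choose $T$. In a run on $x$, view $q_d(x)$ as a random variable determined by the earlier decisions. The probability of stopping at $v_d$ is $\mathbb E[q_d(x)\,\mathbf 1\{v_d\text{ is reached}\}]$. These stopping events are disjoint, and their total probability is at most $\zeta$. Hence
$$\mathbb E\Big[\sum_{d<D}q_d(x)\ \Big|\ \text{the given node is reached}\Big]\le\frac\zeta{1-\zeta}\le2\zeta .$$

So some tree of positive probability contains the given node and has $\sum_dq_d(x)\le2\zeta$. For this tree, the AM–GM inequality and (9) give
$$(2\zeta/D)^D\ge e^{-\epsilon n}2^{-D},$$
which rearranges to $n\ge(D/\epsilon)\ln(D/4\zeta)$. ∎
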